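# When Open-Universe Gibbs Sampling Converges Geometrically

Claude

*Autonomous unpublished manuscript*

## Abstract

The open-universe Gibbs sampler of Arora, de Salvo Braz, Sudderth and Russell selects a variable uniformly from the current partial world, discards everything outside that variable's *core*, and regenerates what is needed. Worlds have unbounded size, so any given variable may be selected arbitrarily rarely. We ask when the discarding makes up for this. For networks with lexical scoping and uniformly positive local weights, we give an exact answer. The sampler is geometrically ergodic if and only if every partial evaluation with $k$ variables finishes within $O(k)$ variables with posterior probability bounded away from zero. No moment condition is needed, and the expected world size may be infinite. For probabilistic grammars, the criterion holds exactly when the expected derivation size is finite. Exponentially light world sizes suffice for this sampler, but not for parent-conditional Metropolis–Hastings. Discarding can therefore change the order of convergence.

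## 1 Introduction

On a finite Bayesian network with finite domains and positive probabilities, Gibbs sampling always converges geometrically. This property gives a central limit theorem for every square-integrable query, and so justifies the usual error bars. Open-universe languages offer no such guarantee. Their samplers move among partial worlds of unbounded size, and in a world with $N$ variables each variable waits about $N$ steps for its turn.

The sampler of Arora et al. (2010) has a feature that acts in the opposite direction. An update of a switching variable throws away all variables whose existence depends on it. A large world has many switching variables, and hence many chances to shrink. The authors prove detailed balance and demonstrate speedups experimentally. We determine when these chances outweigh the dilution.

The answer is a property of the model that we call *linear completion*. It is easily seen to be necessary. Our main result is that it is also sufficient when the network is *scoped*, as the networks of recursive programs without memoization are, and satisfies a local regularity condition. We assume no weak dependence between variables, and the network may contain closed subnetworks of arbitrary structure.

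Section 2 fixes notation. Section 3 recalls the sampler and earlier convergence results. Section 4 states and proves the criterion. Section 5 applies it to several models, compares it with parent-conditional sampling, and shows that scoping cannot be dropped.

## 2 Contingent Bayesian Networks

In a contingent Bayesian network (CBN; Milch et al., 2005), each of countably many variables $X$ has a decision tree $\mathcal T_X$, which may be infinite. Every node references finitely many variables. An internal node *tests* the variables it references, and a leaf uses them as parameters of a distribution for $X$. The parents of $X$ in an instantiation $\sigma$ are the variables referenced along its evaluation path. We write $p_X(\cdot\mid\sigma)$ for the distribution at the end of that path. A variable tested on some evaluation path is *switching*.

Fix finite sets $Q$ and $E$ of query and evidence variables. A *world* is a minimal finite instantiation that contains $Q\cup E$, agrees with the evidence, and contains the parents of all its variables. Let $V(\sigma)$ be the set of its non-evidence variables, and let $N(\sigma)=|V(\sigma)|$, which we take to be at least one. The posterior is
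$$\pi(\sigma)\propto\prod_{X\in\mathrm{vars}(\sigma)}p_X(\sigma_X\mid\sigma).$$

We assume that domains are finite and leaf distributions are strictly positive. We also assume that the CBN is well defined: the parent relation has no cycles, and sampling the missing variables from their parent-conditional distributions halts with probability one.

**Example 1.** *Take a finite probabilistic context-free grammar whose derivations are almost surely finite. Suppose every nonterminal is reachable and has at least two rules, all of positive probability. Each possible nonterminal position $a$ in a derivation has a parentless variable $\mathrm{Rule}(a)$ and a variable $\mathrm{Val}(a)$. The tree of $\mathrm{Val}(a)$ tests $\mathrm{Rule}(a)$. It then reaches a leaf that references the $\mathrm{Val}$ variables of the nonterminals produced, and has all probabilities at least $\varepsilon$. We observe $\mathrm{Val}$ and query $\mathrm{Rule}$ at the root.*

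Let $\rho$ assign values to some non-evidence variables. The variables *demanded* by $\rho$ form the smallest set that contains $Q\cup E$ and has the following property. If $Z$ is demanded, and a node of $\mathcal T_Z$ is reached using only values from $\rho$ and the evidence, then all variables referenced at that node are demanded.

A *stem* is a partial evaluation. It is built from the empty assignment by repeatedly assigning a demanded, unassigned variable, and it must be contained in some world. We write $|\rho|$ for its number of variables and identify $\rho$ with the event that the world extends it. Two facts follow from the definition.

* A world extending $\rho$ contains every variable demanded by $\rho$.
* A stem that leaves no demanded variable unassigned is, with the evidence, a world.

Suppose we start at $\rho$ and always assign the first demanded, unassigned variable in a fixed enumeration. We obtain a finitely branching *tree of stems* whose leaves are the worlds extending $\rho$. In particular, only finitely many worlds have any given size.

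## 3 Related Work

### 3.1 The Open-Universe Gibbs Sampler

An edge $Y\to Z$ is *contingent on $X$* if the evaluation path of $\mathcal T_Z$ tests $X$ at a node strictly before its first reference to $Y$. The set $\mathrm{core}(\sigma,X)$ consists of the variables other than $X$ that have a path to $Q\cup E$ with no edge contingent on $X$. The children of $X$ in the core form $\Upsilon(\sigma,X)$.

The sampler picks $X\in V(\sigma)$ uniformly. For each value $i\ne\sigma_X$ it independently builds a candidate world, by keeping the core, setting $X=i$, and sampling the missing variables from their parent-conditional distributions. The candidate for the current value is $\sigma$. It then selects a candidate with probability proportional to
$$w(\sigma')=\frac{p_X(\sigma'_X\mid\sigma')\,L(\sigma')}{N(\sigma')},\qquad L(\sigma')=\prod_{Y\in\Upsilon(\sigma,X)}p_Y(\sigma'_Y\mid\sigma').$$
Let $P$ be the resulting kernel, and $P_X$ the kernel given the choice of $X$.

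We use the following results of Arora et al. (2010, Section 4). The kernel $P$ is $\pi$-reversible. Worlds that contain $X$ and agree with $\sigma$ on its core have the same core and the same $\Upsilon$. Among these worlds, the distributions of $X$ and of core variables outside $\Upsilon$ do not vary. Hence, on this class of worlds,
$$\pi(\sigma')/N(\sigma')\propto g(\sigma')\,w(\sigma'),\tag{1}$$
where $g(\sigma')$ is the probability that building a candidate for the value $\sigma'_X$ produces $\sigma'$.

The parent-conditional sampler of Milch and Russell (2006) also picks $X$ uniformly. However, it keeps the value of every other variable that remains in the world.

### 3.2 Convergence Rates

A kernel is *geometrically ergodic* if, for some $\beta<1$, we have $\|P^j(\sigma,\cdot)-\pi\|_{TV}=O(\beta^j)$ from every $\sigma$. Define
$$\Psi(A)=\sum_{\sigma\in A}\pi(\sigma)P(\sigma,A^c),\qquad \Phi=\inf_{0<\pi(A)\le1/2}\frac{\Psi(A)}{\pi(A)}.$$
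For an irreducible reversible chain, geometric ergodicity implies $\Phi>0$. The converse holds if $P$ is also positive semidefinite (Lawler & Sokal, 1988; Roberts & Rosenthal, 1997; Roberts & Tweedie, 2001).

Convergence without a rate is known for trace MCMC (Borgström et al., 2016). Saad et al. (2019) prove it for subtree regeneration on grammars, a move used earlier by Goodman et al. (2008). Faria et al. (2024) obtain it for suffix regeneration on strings.

Geometric ergodicity is known for particular trans-dimensional samplers, such as that of Geyer and Møller (1994). The closest general result is due to Qin (2023), who proves it for finitely many models with geometrically convergent within-model moves. His bound extends to countably many models. It then requires uniformly positive within-model spectral gaps and a gap for the between-model chain, and we have neither to start from. We know of no earlier necessary and sufficient condition on the model for a general-purpose open-universe sampler.

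Our criterion resembles the testing conditions for Hardy inequalities on paths and trees (Miclo, 1999; Arcozzi et al., 2023). In those settings a state is a vertex or a branch. Here a state is a whole tree, and many branches evolve at once. The exponential tilt in our proof is the one used by Boltzmann samplers (Duchon et al., 2004).

## 4 Geometric Ergodicity in Contingent Bayesian Networks

**Definition 1.** *A CBN has* linear completion *if there is an integer $C\ge2$ such that every stem satisfies*
$$\pi\big(N\le C(|\rho|+1)\,\big|\,\rho\big)\ge 1/C.\tag{2}$$

To define scoping, we grow a world as a tree of *frames*. Let $\mathrm{cl}(S)$ be the smallest superset of $S$ that contains, with each $Z$, the variables referenced at the root of $\mathcal T_Z$.

* The root frame $o$ has variable set $B(o)=\mathrm{cl}(Q\cup E)$.
* Every frame $u$ *holds* the root nodes of the trees of its variables.
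* Once $B(u)$ has been assigned values, each internal node held by $u$ is evaluated and *opens* a child frame $v$. The frame $v$ also holds the successor node chosen by the test.
* $B(v)$ is the closure of the set referenced at that successor, minus the variables of $u$ and its ancestors.

Thus a node references only variables in the frame that holds it or in ancestors of that frame.

**Definition 2.** *A CBN is* scoped *if, whatever values the non-evidence variables receive, the sets $B(u)$ are finite and pairwise disjoint.*

In other words, a referenced variable is either visible in an enclosing frame or new. Ordinary Bayesian networks are scoped, with a single frame, and so is Example 1.

**Definition 3.** *A CBN is* regular *if there are $\varepsilon>0$ and $\Delta\ge1$ such that, in every world, every switching $X\in V(\sigma)$ satisfies:*

1. *$|\Upsilon(\sigma,X)|\le\Delta$ and $L(\sigma)\ge\varepsilon$;*
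2. *if updating $X$ discards some variable, then $p_X(\sigma_X\mid\sigma)\le1-\varepsilon$.*

Regularity does not limit the number of parents of a variable. Nor does it limit the children of non-switching variables, or the children that are discarded.

**Theorem 1.** *On a scoped, regular CBN, the open-universe Gibbs sampler is geometrically ergodic if and only if the CBN has linear completion. The "only if" part holds for every CBN.*

We prove necessity first. Sufficiency then takes three steps. We show that tilting the posterior by $e^{-\lambda N}$ gives a branching process with controlled conditional means. We split $N$ into bounded, centered contributions, one for each switching variable, and a small remainder. Finally we integrate over $\lambda$, which produces the factor $1/N$ in the sampler's selection rule.

### 4.1 Necessity

**Proposition 1.** *The kernel $P$ is irreducible and positive semidefinite. If $\Phi>0$, the CBN has linear completion.*

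*Proof.* Let $\sigma$ extend a stem $\rho$, and let $X\in V(\sigma)$ be unassigned by $\rho$. The edges through which $\rho$ demands its variables are preceded only by tests of variables in $\rho$ or $E$. So these edges are not contingent on $X$, and $\rho$ lies in $\mathrm{core}(\sigma,X)$. Only an update of one of its own variables can therefore destroy $\rho$.

For irreducibility, fix a target world and its branch in the tree of stems. Let $\rho$ be the last stem on this branch that $\sigma$ extends, and let $X$ be the variable assigned next. Updating $X$ reaches the next stem on the branch with positive probability. Finitely many such moves reach the target.

By (1), the contribution of a fixed $X$ and a fixed core to $\langle f,Pf\rangle_\pi$ is a positive multiple of
$$\sum_{(\sigma_i)}\Big(\prod_i g(\sigma_i)\Big)\frac{\big(\sum_i w(\sigma_i)f(\sigma_i)\big)^2}{\sum_i w(\sigma_i)}\ \ge 0.$$
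Here the sum is over tuples with one world for each value of $X$. So $P$ is positive semidefinite.

Now let $\Phi>0$, and choose $n_*$ with $\pi(N\le n_*)\ge3/4$. If $\pi(\rho)>1/2$, then $\pi(N\le n_*\mid\rho)\ge1/4$. Otherwise,
$$\Phi\le \mathbb E\big[\,|\rho|/N\,\big|\,\rho\big]\le\pi\big(N\le C(|\rho|+1)\mid\rho\big)+1/C.$$
Any $C\ge\max(4,n_*,2/\Phi)$ therefore satisfies (2). □

### 4.2 Scoped Networks as Branching Processes

For the rest of Section 4, the CBN is scoped and regular and satisfies (2). Its worlds are exactly the finite outcomes of the frame construction.

We regard the values in the strict ancestors of a frame as part of that frame's identity. A non-evidence variable *guards* $u$ if it is tested by the node that opens $u$, but by no node that opens a strict ancestor of $u$. Let $d(u)$ count the guards of $u$, so that $d(o)=0$. Let $n(u)$ count the non-evidence variables in $B(u)$. Both numbers are determined by $u$.

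A *part* rooted at $u$ is a finite, possibly empty, ancestor-closed set of frames in a subtree rooted at $u$, together with their values. Parts are rooted at $o$ unless stated otherwise. The *frontier* $\partial t$ consists of the children of frames of $t$ that are not in $t$. The frontier of the empty part is $\{u\}$. We put $d(t)=\sum_{v\in t}d(v)$.

For $\lambda>0$, let $\pi_\lambda\propto e^{-\lambda N}\pi$, with expectation $\mathbb E_\lambda$.

**Proposition 2.**

*(a) Updating $X$ discards exactly the variables in the subtrees rooted at frames guarded by $X$. There are at most $\Delta$ such frames.*

*(b) Under $\pi_\lambda$, given a part $t$, the subtrees at the frames $v\in\partial t$ are independent. The law of each depends only on $v$ and $\lambda$.*

*(c) Restrict a part $t$ to any set of its non-evidence variables that includes the guards of all its frames. The result is a stem that demands every variable of $t$.*

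*Proof.* (a) Let $Y$ lie in a frame $u$ outside these subtrees. Edges arising from references at the root of a decision tree are never contingent, which settles the case $u=o$. Otherwise $u$ holds a non-root node of some $\mathcal T_Z$, with $Z$ in a strict ancestor of $u$. The earlier nodes on the path of $\mathcal T_Z$ open $u$ or its ancestors, so none tests $X$. Thus $Y$ has a non-contingent path to $Z$, and by induction to $Q\cup E$.

Conversely, let $X$ guard $v$, where $v$ is opened by a node of $\mathcal T_Z$, and let $Y$ lie in the subtree at $v$. By disjointness, every node referencing $Y$ is held in that subtree. Such a node either belongs to a variable of the subtree or follows the test of $X$ in $\mathcal T_Z$. So every edge leaving the subtree is contingent on $X$. Since $Q\cup E\subseteq B(o)$, the variable $Y$ is discarded.

The frames guarded by $X$ are pairwise incomparable. Each corresponding $Z$ therefore lies outside their subtrees and belongs to $\Upsilon(\sigma,X)$. Nodes on one evaluation path open comparable frames, so these $Z$ are distinct.

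(b) The weight $e^{-\lambda N}\prod_Zp_Z(\sigma_Z\mid\sigma)$ is a product over frames. The factor for $u$ is $e^{-\lambda n(u)}$ times the probabilities at the leaves held by $u$. It depends only on values in $u$ and its ancestors. By scoping, any choice of finite subtrees at the frontier gives a world.

(c) Assign the variables from the top down. The variables of a frame are demanded once the tests opening it and its ancestors can be evaluated. These tests involve only evidence and guards, all of which lie in higher frames. □

Linear completion does not imply $\mathbb EN<\infty$. The next proposition supplies a substitute.

**Proposition 3.** *There are $\alpha>0$ and $C_1$, depending only on $C$, with the following property. For $0<\delta\le1$, put $\eta=C_1\delta^\alpha$ and $b=C_1(C+1)/\delta$. Then for every $\lambda>0$ and every part $t$,*
$$\mathbb E_\lambda[N\mid t]\le\eta/\lambda+b+b\,d(t).\tag{3}$$

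*Proof.* Let $\rho$ be the stem formed by all non-evidence variables of $t$, and let $k=|\rho|+1$. For an integer $j\ge k$, the worlds extending $\rho$ with $N\ge j$ are partitioned by stems of size $j$. Applying (2) to each gives
$$\pi(N\ge3Cj\mid\rho)\le(1-1/C)\,\pi(N\ge j\mid\rho).$$
Iterating, we get $\pi(N\ge xk\mid\rho)\le2x^{-\alpha}$ for all $x>0$, where $\alpha=-\log(1-1/C)/\log(3C)<1/2$.

Suppose $\lambda k\le1$. Then (2) gives $\mathbb E[e^{-\lambda N}\mid\rho]\ge e^{-C}/C$, while
$$\mathbb E[Ne^{-\lambda N}\mid\rho]\le\mathbb E[\min(N,1/\lambda)\mid\rho]\le\int_0^{1/\lambda}2(k/x)^\alpha\,dx\le4k^\alpha\lambda^{\alpha-1}.$$
So $\mathbb E_\lambda[N\mid\rho]\le C_1k^\alpha\lambda^{\alpha-1}$, with $C_1=4Ce^C$. This is at most $C_1\delta^\alpha/\lambda$ if $\lambda k\le\delta$, and at most $C_1k/\delta$ otherwise.

The tilted mean is nonincreasing in $\lambda$, because its derivative is minus a variance. It is therefore at most $C_1k$ when $\lambda k>1$. In all cases,
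$$\mathbb E_\lambda[N\mid\rho]\le\eta/\lambda+C_1k/\delta.$$

Finally, by Proposition 2(c), the guards of the frames of $t$ form a stem of size at most $d(t)$. Every world extending that stem has $N\ge|\rho|$. Then (2) forces $|\rho|\le C(d(t)+1)$, so $k\le(C+1)(d(t)+1)$. □

### 4.3 Splitting the Size of a World

The usual martingale decomposition writes $N$ as its mean plus one centered increment for each frame. These increments are unbounded, since a single variable may decide whether an enormous subtree exists. We spread each increment over the guards above it, using a clock chosen so that no guard is overloaded.

**Proposition 4.** *Fix $\lambda>0$, and suppose $\mathbb E_\lambda[N\mid t]\le a+b\,d(t)$ for all parts $t$. Then in every world*
$$N=R+\sum_vH_v,\qquad R\le2a,\qquad|H_v|\le4b\,d(v),$$
*where the sum is over its frames. Each $H_v$ is a function of the subtree at $v$ and has mean zero under the tilted law of that subtree.*

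*Proof.* Let $m(u)$ be the tilted mean of the number of non-evidence variables in the subtree at $u$. By Proposition 2(b), the conditional mean given a part $t$ rooted at $u$ is
$$M_u(t)=\sum_{v\in t}n(v)+\sum_{v\in\partial t}m(v).$$
Define the optimal-stopping values
$$c(u)=\sup_t\,\big(M_u(t)-b\,d(t)\big),\qquad\hat c(u)=c(u)+b\,d(u).$$
The empty part gives $c(u)\ge m(u)$, and the hypothesis gives $\hat c(o)=c(o)\le a$. Whatever values $u$ receives, joining parts rooted at its children shows that
$$n(u)+\sum_{v\text{ child of }u}c(v)\le\hat c(u).\tag{4}$$
In particular, all these quantities are finite.

*The clock.* Put $\tau(u)=b\,d(u)/\hat c(u)$, with $0/0=0$, so that $c(u)=(1-\tau(u))\hat c(u)$. Let $s(u)$ be the sum of $\tau$ over $u$ and its ancestors. In a given world, let $t(u,x)$ be the part consisting of the frames $v$ in the subtree at $u$ with $s(v)\le x$. We claim that
$$M_u(t(u,x))\le\frac{\hat c(u)}{1-r}\qquad\text{if } r=x-s(u)\in[0,1).\tag{5}$$

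We argue by induction from the leaves. A child $v$ with $\tau(v)>r$ contributes $m(v)\le c(v)$. A child with $\tau=\tau(v)\le r$ contributes at most
$$\frac{\hat c(v)}{1-r+\tau}=\frac{c(v)}{1-r+\tau(r-\tau)}\le\frac{c(v)}{1-r}.$$
Summing and using (4) proves (5). If $x<s(u)$, the part is empty and its conditional mean is $m(u)\le\hat c(u)$. Hence
$$0\le M_u(t(u,x))\le2\hat c(u)\qquad\text{for all }x\le s(u)+\tfrac12.\tag{6}$$

*The decomposition.* Let $I_v=[\,s(v)-\tau(v)+\tfrac12,\ s(v)+\tfrac12)$, and define
$$R=2\int_0^{1/2}M_o(t(o,x))\,dx,\qquad H_v=2\int_{I_v}\big(M_v(t(v,x))-m(v)\big)\,dx.$$
By (6), $R\le2a$ and $|H_v|\le4\tau(v)\hat c(v)=4b\,d(v)$.

The clock value of a frame is determined before that frame is assigned. So the possible values of $t(v,x)$, viewed as events, partition the subtrees at $v$. The tower property gives $M_v(t(v,x))$ mean $m(v)$, and so $H_v$ has mean zero.

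To verify the identity, put
$$\xi(u)=n(u)+\sum_{v\text{ child of }u}m(v)-m(u).$$
Then $M_v(t)-m(v)=\sum_{u\in t}\xi(u)$ for every part $t$ rooted at $v$. Fix $u$. The interval $[0,\frac12)$ and the intervals $I_v$, for $v$ equal to $u$ or an ancestor of $u$, tile $[0,s(u)+\frac12)$. The increment $\xi(u)$ occurs in the corresponding integrand exactly when $x\ge s(u)$. Its total coefficient is thus $2\cdot\frac12=1$, and
$$R-m(o)+\sum_vH_v=\sum_u\xi(u)=N-m(o).\qquad\square$$

### 4.4 Sufficiency

An *$X$-fiber* is the set of worlds that agree with some $\sigma$ on $\mathrm{core}(\sigma,X)\cup\{X\}$. The $X$-fibers partition the worlds containing $X$. By Proposition 2(a), each is the event that a certain part occurs. The frontier of that part consists of the frames guarded by $X$.

**Proposition 5.** *There are constants $K$ and $n_0$, and functions $h_X$ on the worlds containing $X$, such that:*

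1. *$|h_X|\le K/N$;*
2. *$\sum_{\sigma\in F}\pi(\sigma)h_X(\sigma)=0$ for every $X$-fiber $F$;*
3. *$\sum_{X\in V(\sigma)}h_X(\sigma)\ge1/2$ whenever $N(\sigma)\ge n_0$.*

*Proof.* For each $\lambda$, apply Proposition 4 to (3), with $a=\eta/\lambda+b$. Share each $H_v$ equally among the guards of $v$, noting that $H_v=0$ if there are none. Let $G_{X,\lambda}$ be the total received by $X$, and put $K=1+4b\Delta$.

By Proposition 2, $|G_{X,\lambda}|\le K-1$, and $G_{X,\lambda}$ has $\pi_\lambda$-mean zero on every $X$-fiber. Moreover $R_\lambda=N-\sum_XG_{X,\lambda}\le KN$. Together with $R_\lambda\le2a$, this gives
$$R_\lambda\le2b+\min(2\eta/\lambda,\ KN).$$

All these functions are measurable in $\lambda$, since $c(u)$ is a countable supremum of continuous functions. Define
$$h_X=\int_0^\infty e^{-\lambda N}G_{X,\lambda}\,d\lambda.$$
Property 1 is immediate, and property 2 follows from Fubini's theorem. Since $\int_0^\infty Ne^{-\lambda N}d\lambda=1$,
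$$1-\sum_Xh_X=\int_0^\infty e^{-\lambda N}R_\lambda\,d\lambda\le\frac{2b}N+\int_0^\infty e^{-y}\min\Big(\frac{2\eta}y,K\Big)dy.$$
Splitting the last integral at $2\eta/K\le1$ and at $1$ bounds it by $2\eta\big(2+\log(K/2\eta)\big)$. As $\delta\to0$, we have $\eta=C_1\delta^\alpha$ and $K=O(1/\delta)$, so this bound tends to zero. Fix $\delta$ to make it at most $1/4$, and take $n_0=8b$. □

The sampler never moves between distinct worlds of one $X$-fiber when it updates $X$. However, all worlds of the fiber have common destinations.

**Proposition 6.** *For every $X$-fiber $F$ with at least two worlds, there is a measure $\mu_F$ of mass at least $\varepsilon^2/(2C^2)$ such that $P_X(\sigma,\cdot)\ge\mu_F$ for all $\sigma\in F$.*

*Proof.* In some world of $F$, updating $X$ discards a variable. By regularity, the values $i\ne\sigma_X$ therefore have total probability at least $\varepsilon$ under $p_X$.

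Let $\rho_i$ assign the non-evidence core variables and set $X=i$. The frames containing these variables are opened without testing $X$, so $\rho_i$ is a stem by Proposition 2(c). For the same reason, $X$ is switching in every candidate. Put $k=|\rho_i|\ge1$.

All candidates have $N\ge k$, so their weights sum to at most $1/k$. For $\sigma'_X\ne\sigma_X$, it follows that
$$P_X(\sigma,\sigma')\ge k\,g(\sigma')w(\sigma')=:\mu_F(\sigma'),$$
which does not depend on the choice of $\sigma\in F$.

By (1), $\pi(\cdot\mid\rho_i)$ is proportional to $gL$. The normalizing constant is at least $\varepsilon$, because $g$ is a probability distribution on these worlds and $L\ge\varepsilon$. By (2), the mass of $\mu_F$ is thus at least
$$\varepsilon\sum_{i\ne\sigma_X}p_X(i\mid\sigma)\,\mathbb E[k/N\mid\rho_i]\ \ge\ \frac{\varepsilon^2k}{C^2(k+1)}\ \ge\ \frac{\varepsilon^2}{2C^2}.\qquad\square$$

*Proof of Theorem 1.* By Proposition 1, it remains to prove $\Phi>0$. Write $\nu=\pi/N$, and let $A\subseteq\{N\ge n_0\}$. By Proposition 5,
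$$\frac{\pi(A)}2\le\sum_{X,F}\ \sum_{\sigma\in F\cap A}\pi(\sigma)h_X(\sigma)\le K\sum_{X,F}\min\{\nu(F\cap A),\,\nu(F\setminus A)\}.\tag{7}$$
The middle sum converges absolutely because $\sum_X|h_X|\le K$. The second inequality uses the fact that the sums over $F\cap A$ and $F\setminus A$ are opposite.

Singleton fibers contribute nothing to the right side of (7). Summing over the other fibers, reversibility and Proposition 6 give
$$2\Psi(A)=\Psi(A)+\Psi(A^c)\ge\sum_{X,F}\big(\nu(F\cap A)\,\mu_F(A^c)+\nu(F\setminus A)\,\mu_F(A)\big).$$
With (7), this yields
$$\Psi(A)\ge\frac{\varepsilon^2}{8C^2K}\,\pi(A).\tag{8}$$

Now let $A$ be any set with $0<\pi(A)\le1/2$. If $A$ or its complement avoids the finite set $\{N<n_0\}$, then (8) holds for $A$, since $\Psi(A)=\Psi(A^c)$. Otherwise $A$ separates two worlds of that finite set. Fix in advance a path of possible moves between each pair of its worlds. One of these finitely many moves leaves $A$, so $\Psi(A)$ is at least a positive constant. Hence $\Phi>0$. □

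## 5 Results on Specific Models

The first consequence needs only a tail bound.

**Proposition 7.** *Suppose a scoped, regular CBN has all leaf probabilities at least $\varepsilon$, and $\pi(N>j)\le De^{-\theta j}$ for some $D,\theta>0$. Then the sampler is geometrically ergodic.*

*Proof.* Run forward sampling. Whenever it samples a variable of $\rho$ or $E$, it draws the prescribed value with probability at least $\varepsilon$. If it never draws a wrong one, the result extends $\rho$ and agrees with the evidence. So $\pi(\rho)\ge\varepsilon^{|\rho|+|E|}$. With $k=|\rho|+1$,
$$\pi(N>Ck\mid\rho)\le De^{-\theta Ck}\varepsilon^{-k-|E|}.$$
For large $C$, this is at most $1/2$ for every $k\ge1$. □

For grammars there is a sharp threshold.

**Proposition 8.** *In Example 1, the sampler is geometrically ergodic if and only if the number $S$ of rule applications has finite prior mean.*

*Proof.* The network is scoped and regular, with $\Upsilon(\sigma,\mathrm{Rule}(a))=\{\mathrm{Val}(a)\}$ and $N=2S-1$. Given any set of rule choices, conditioning on the evidence increases probabilities by a factor of at most $1/\varepsilon$.

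Suppose $\mathbb ES<\infty$. The prior mean of $S$ given the first $j$ expansions is a martingale with bounded increments, and it is at least $j$ when $S\ge j$. Azuma's inequality gives an exponential tail, as in Brázdil et al. (2015). Proposition 7 applies.

Suppose $\mathbb ES=\infty$. Some strongly connected class of nonterminals then has a mean matrix of spectral radius at least one, so each of its members has infinite expected derivation size. Some rule of the class produces at least two members of the class. Otherwise the matrix would be irreducible and substochastic with radius one, hence stochastic, and derivations would never end.

Using that rule repeatedly gives a stem of $O(j)$ rule choices with $j$ unexpanded members of the class. Under the prior, their derivation sizes are independent, follow finitely many laws, and have infinite means. So $S/j\to\infty$ in probability, both before and after conditioning on the evidence. Thus (2) fails for every $C$. □

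In general, tails do not decide the matter, as the next two examples show.

**Example 2 (heavy tails).** Let a binary query variable test fair coins one at a time, in blocks of lengths $5,25,125,\dots$. It stops after the first block with a majority of zeros, and its own distribution is uniform. This network is scoped and regular. After any stem, evaluation stops by the end of the first untouched block with probability at least $1/2$, so (2) holds.

The sampler is therefore geometrically ergodic, although $\pi(N>j)\asymp j^{-\log2/\log5}$ and $\mathbb EN=\infty$. This tail is heavier than the $j^{-1/2}$ tail of the critical binary grammar, for which geometric ergodicity fails.

**Example 3 (number variables).** The necessity argument applies also to countable domains, and to any reversible sampler that selects uniformly and preserves the core. Suppose a Poisson($\mu$) number variable is demanded at the outset, and its value $j$ forces $j$ further variables. Stems of size one then violate (2), so no such sampler is geometrically ergodic.

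Now write the same number in unary. Let one evidence variable, with likelihood bounded below, test $D_1,O_1,D_2,O_2,\dots$ until the first $D_i=0$. The $O_i$ are fair binary attributes of the objects. The coin $D_i$ is zero with the Poisson hazard probability, which is at least $e^{-\mu}$. This network is scoped, and it is regular because the final zero discards nothing. Every stem finishes within two more variables with probability bounded below. So the unary encoding is geometrically ergodic.

We next show that discarding is responsible for Proposition 7.

**Proposition 9.** *There is a CBN satisfying the hypotheses of Proposition 7, with all probabilities in $[1/3,2/3]$, on which the parent-conditional sampler is not geometrically ergodic.*

*Proof.* Modify Example 2 to use independent blocks of lengths $\ell_j=3^j$. With probability $0.95^\ell$, a block of length $\ell$ is i.i.d. Bernoulli$(2/3)$. Otherwise it is i.i.d. Bernoulli$(1/3)$. We represent this mixture by giving each coin a single leaf that references the earlier coins of its block. The conditional probabilities lie in $[1/3,2/3]$. The network is scoped and regular, since the query variable is the only child of a coin in its core.

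Say that a block *passes* if its majority is one, and is *tight* if it has exactly $(\ell+1)/2$ ones. Put $\gamma=2\sqrt2/3<0.95$. Counting outcomes shows that a Bernoulli$(1/3)$ block passes with probability at most $\gamma^\ell$. Likewise, a block of either kind is tight with probability at most $\gamma^\ell$. The probability of passing thus lies between $0.95^\ell/2$ and $2\cdot0.95^\ell$. In particular, $N$ has an exponential tail.

Let $A_j$ be the event that the first $j$ blocks pass. The parent-conditional sampler can leave $A_j$ only by selecting a coin in a tight block among these $j$. Therefore
$$\frac{\Psi(A_j)}{\pi(A_j)}\le\frac1{\ell_j}\sum_{i\le j}2\ell_i\Big(\frac{\gamma}{0.95}\Big)^{\ell_i}\longrightarrow0.$$
Since also $\pi(A_j)\to0$, we have $\Phi=0$. □

Finally, a variable demanded along two independent routes survives an update of either route. This can cancel the benefit of discarding.

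**Proposition 10.** *There is a regular CBN with linear completion, not scoped, on which the open-universe Gibbs sampler is not geometrically ergodic.*

*Proof.* Level $j\ge1$ has two blocks of $3^j$ fair coins, and binary variables $W_j,U_j,U'_j$ with uniform leaf distributions. The query is $W_1$. The tree of $W_j$ is a leaf referencing $U_j$ and $U'_j$. The root of $\mathcal T_{U_j}$ tests whether the first block passes, and its leaf references $W_{j+1}$ exactly when it does. The variable $U'_j$ does the same for the second block. Each coin has one child, so the network is regular.

A stem whose highest level is $j\ge2$ assigns a whole block of level $j-1$, so it has size at least $3^{j-1}$. Given the stem, the world has no level beyond $j+1$ with probability at least $1/4$, and then $N=O(3^j)$. The same estimate, with $j=1$, covers stems within the first level. So (2) holds.

Let $A_j$ be the event that both blocks pass at every level up to $j$. On $A_j$, the core of any variable contains all other variables of these levels. The chain can therefore leave $A_j$ only by selecting a coin in a tight block. A passing block of length $\ell$ is tight with probability $O(\ell^{-1/2})$. Hence $\Psi(A_j)/\pi(A_j)=O(3^{-j/2})$, and $\Phi=0$. □

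## 6 Conclusions

On scoped, regular networks, geometric convergence of open-universe Gibbs sampling has a single obstruction: partial evaluations that commit the world to being much larger than they are. The criterion can be checked on the model without analyzing a Markov chain. It gives an exact threshold for grammars, shows that the encoding of a number variable matters, and separates core-based sampling from parent-conditional sampling.

Our constants are not optimized, so the result determines the order of convergence and not a practical running time. Sufficiency does not cover hard constraints, continuous domains, or separate birth and death moves. Models of identity uncertainty are usually not scoped, and Proposition 10 shows that a criterion for all CBNs would also have to account for sharing.

## References

Arcozzi, N., Chalmoukis, N., Levi, M., & Mozolyako, P. (2023). Two-weight dyadic Hardy inequalities. *Rend. Lincei Mat. Appl.*, *34*, 657–714.

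Arora, N. S., de Salvo Braz, R., Sudderth, E. B., & Russell, S. (2010). Gibbs sampling in open-universe stochastic languages. *UAI*. arXiv:1203.3464.

Borgström, J., Dal Lago, U., Gordon, A. D., & Szymczak, M. (2016). A lambda-calculus foundation for universal probabilistic programming. *ICFP*.

Brázdil, T., Kiefer, S., Kučera, A., & Hutařová Vařeková, I. (2015). Runtime analysis of probabilistic programs with unbounded recursion. *J. Comput. Syst. Sci.*, *81*, 288–310.

Duchon, P., Flajolet, P., Louchard, G., & Schaeffer, G. (2004). Boltzmann samplers for the random generation of combinatorial structures. *Combin. Probab. Comput.*, *13*, 577–625.

Faria, G. R. A., Agrawal, S., Farinhas, A., Rei, R., de Souza, J. G. C., & Martins, A. F. T. (2024). QUEST: Quality-aware Metropolis-Hastings sampling for machine translation. arXiv:2406.00049.

Geyer, C. J., & Møller, J. (1994). Simulation procedures and likelihood inference for spatial point processes. *Scand. J. Statist.*, *21*, 359–373.

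Goodman, N. D., Tenenbaum, J. B., Feldman, J., & Griffiths, T. L. (2008). A rational analysis of rule-based concept learning. *Cognitive Science*, *32*, 108–154.

Lawler, G. F., & Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.*, *309*, 557–580.

Miclo, L. (1999). An example of application of discrete Hardy's inequalities. *Markov Process. Related Fields*, *5*, 319–330.

Milch, B., Marthi, B., Sontag, D., Russell, S., Ong, D. L., & Kolobov, A. (2005). Approximate inference for infinite contingent Bayesian networks. *AISTATS*.

Milch, B., & Russell, S. (2006). General-purpose MCMC inference over relational structures. *UAI*.

Qin, Q. (2023). Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.

Roberts, G. O., & Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.*, *2*, 13–25.

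Roberts, G. O., & Tweedie, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.*, *38A*, 37–41.

Saad, F. A., Cusumano-Towner, M. F., Schaechtle, U., Rinard, M. C., & Mansinghka, V. K. (2019). Bayesian synthesis of probabilistic programs for automatic data modeling. *Proc. ACM Program. Lang.*, *3*(POPL), Article 37.
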